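# EXACT MARGINAL LIKELIHOOD FOR AUTOREGRESSIVE REGIME-SWITCHING MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what can be learned about a Gaussian autoregression with Markov regimes when the time order of the observations is discarded. For hidden Markov chains, the marginal likelihood recovers the number of regimes (Gassiat, 2002), but not the transition matrix. For autoregressions, Olteanu and Rynkiewicz (2012) showed that a conditional version of this criterion is not a contrast. We study the exact marginal likelihood, built on the stationary density. First, we prove that its likelihood ratio is bounded in probability, without any linear independence assumption. Second, we prove that, outside an algebraic hypersurface of parameters, the law of one observation determines the number of regimes, whatever the lag order. With one lag and at least two regimes, it also determines the transition matrix and all the coefficients. The whole dynamics can then be estimated at rate $\sqrt n$ from unordered data.

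## 1. Introduction

Since Hamilton (1989), autoregressions whose coefficients follow a hidden Markov chain have been a standard description of economic series. Their identification rests on the joint law of consecutive observations: see Francq and Roussignol (1998), and Higgins and Jochmans (2025) or Balsells-Rodas et al. (2026) for more general models. The order is usually selected by penalizing the full likelihood, as in Ríos and Rodríguez (2008) or, for identifiable nested families, Fuh and Pang (2026).

When there is no autoregressive term, the law of one observation is a finite mixture, and one may maximize the likelihood computed as if the data were independent (Lindgren, 1978). Gassiat (2002) proved that this marginal likelihood selects the number of regimes. Olteanu and Rynkiewicz (2012, Section 4) tried to carry the method over to autoregressions, by mixing the conditional densities of the regimes with constant weights. They found that the resulting criterion is not a contrast. Carter and Steigerwald (2012) made a similar observation about the quasi-likelihood of Cho and White (2007).

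The marginal likelihood has a more literal extension, which uses the stationary density of one observation. It is always a contrast, but this density is an infinite Gaussian mixture with no closed form. It is not clear that the number of regimes can be read from it, nor that its likelihood ratio stays bounded. We prove both facts. We also show that, with one lag, the stationary density generically determines every parameter. Switching and autoregression are both needed for this: the marginal law of a Gaussian AR(1) does not reveal its slope, and that of a hidden Markov chain does not reveal its transitions.

To our knowledge, this identification question has not been treated. Huang and Schneider (2013) learn hidden Markov models from unordered data, but they use many samples with different initial distributions. The moment recursions used below are known (Timmermann, 2000). Without noise and with independent switches, the stationary law is a self-similar measure, and fitting it by moments goes back to Barnsley and Demko (1985). The systems generating a given self-similar set were studied under separation conditions by Feng and Wang (2009). Our uniqueness theorem covers self-similar measures and needs no separation.

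Section 2 defines the criterion and gives the tightness of the likelihood ratio test statistic (LRTS). Section 3 contains the identification theorems and their statistical consequences. Section 4 examines the exceptional parameters and returns to the example of Olteanu and Rynkiewicz. The longer proofs are in the Appendix.

## 2. Marginal LRTS for autoregressive Markov-switching models

2.1. **The model.** Fix a lag order $d\ge1$ and write $\mathbf Y_t=(Y_t,\dots,Y_{t-d+1})^T$. The model with $p$ regimes is

$$Y_t=a_{X_t}^T\mathbf Y_{t-1}+b_{X_t}+\sqrt{s_{X_t}}\,\varepsilon_t,\tag{1}$$

where

- $(X_t)$ is a stationary Markov chain on $\{1,\dots,p\}$, with irreducible transition matrix $P$ and invariant row vector $\pi$;
- $a_j\in\mathbb R^d$ satisfies $|a_j|_1<1$, $b_j\in\mathbb R$ and $s_j\ge0$;
- $(\varepsilon_t)$ is an i.i.d. $\mathcal N(0,1)$ sequence, independent of $(X_t)$.

We fix one of six *classes*. The switches are either Markovian or independent ($P=\mathbf 1\pi$), and the variances $s_j$ are either free, all equal, or all zero. The linear constraints of the class, including $P\mathbf 1=\mathbf 1$, define an affine space $E_p$ of parameters $\theta=(P,a,b,s)$. Its dimension $N_p$ is strictly increasing in $p$, and we identify $E_p$ with $\mathbb R^{N_p}$ by keeping the free entries of $\theta$. The parameters satisfying the conditions above form a set $\mathcal A_p\subset E_p$ with non-empty interior.

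Let $A_j$ be the companion matrix with first row $a_j^T$. For the sup norm, $\|A_j\|\le1$, and any product of $d$ such matrices has norm at most $\max_j|a_j|_1$. For a path $x=(x_0,x_{-1},\dots)$, put $\psi_0=1$, $\psi_l=(A_{x_0}\cdots A_{x_{1-l}})_{11}$ and

$$M_r=\sum_{l=0}^r\psi_l\,b_{x_{-l}},\qquad V_r=\sum_{l=0}^r\psi_l^2\,s_{x_{-l}}.\tag{2}$$

These series converge geometrically, uniformly in $x$. Given the regimes, the stationary solution of (1) satisfies $Y_0\sim\mathcal N(M_\infty,V_\infty)$. We denote the law of $Y_0$ by $\lambda_\theta$. Its Laplace transform is entire, so it is determined by its moments. If the $s_j$ are positive, it has the density

$$f_\theta(y)=\mathbb E\,\varphi(y;M_\infty,V_\infty),$$

where $\varphi(\cdot\,;m,v)$ is the $\mathcal N(m,v)$ density.

2.2. **The observations.** The statistical results use the following assumption.

**(H)** For $1\le p\le\bar p$, $\Theta_p$ is a non-empty compact subset of $\mathcal A_p$ on which all the $P_{ij}$ and $s_j$ are positive. The sample $Y_1,\dots,Y_n$ comes from the stationary solution of (1) with parameter $\theta^0\in\Theta_{p_0}$, $p_0\le\bar p$.

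Write $f^0=f_{\theta^0}$. The *exact marginal log-likelihood* is

$$l_n(\theta)=\sum_{t=1}^n\ln f_\theta(Y_t).$$

It does not depend on the order of the observations. On $\Theta_p$, the function $\ln f_\theta(y)$ is continuous in $\theta$ and bounded in modulus by $C(1+y^2)$. The uniform ergodic theorem therefore gives, almost surely and uniformly on $\Theta_p$,

$$\frac1n\left(l_n(\theta)-l_n(\theta^0)\right)\longrightarrow-\int f^0\ln\frac{f^0}{f_\theta}.\tag{3}$$

2.3. **Tightness of the LRTS.**

***Theorem 1***: *Under* **(H)**, *for every $p\le\bar p$,*

$$\max\Big\{\sup_{\theta\in\Theta_p}l_n(\theta)-l_n(\theta^0)\,;\,0\Big\}=O_{\mathbb P}(1).$$

Nothing is assumed on the set of parameters that represent $f^0$. The proof shows that they all have the same Gaussian tail exponent, so that $f_\theta/f^0$ is analytic near them with values in a weighted Banach space. The use of such analyticity in non-identifiable models is due to Watanabe (2009). Here an elementary lemma takes the place of his resolution of singularities.

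2.4. **Penalized estimate of the number of regimes.** Let $\hat p$ maximize

$$\sup_{\theta\in\Theta_p}l_n(\theta)-\mathrm{pen}_n(p),\qquad 1\le p\le\bar p,$$

where the penalty satisfies

**(A)** $\mathrm{pen}_n(p+1)-\mathrm{pen}_n(p)\to\infty$ and $\mathrm{pen}_n(p)/n\to0$ for every $p$.

***Corollary 1***: *Under* **(H)** *and* **(A)**, *$\hat p$ converges in probability to*

$$p_*=\min\{p:\ f_\theta=f^0\text{ for some }\theta\in\Theta_p\}.$$

***Proof***

We follow the usual argument (Gassiat, 2002). The criterion at $p_*$ is at least $l_n(\theta^0)-\mathrm{pen}_n(p_*)$. For $p>p_*$, it is at most $l_n(\theta^0)-\mathrm{pen}_n(p)+O_{\mathbb P}(1)$, by Theorem 1. For $p<p_*$, the limit in (3) is continuous and negative on $\Theta_p$, so the criterion is eventually below $l_n(\theta^0)-cn$ for some $c>0$. In both cases, **(A)** gives $\mathbb P(\hat p=p)\to0$. ■

## 3. Identification from the law of one observation

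It remains to know whether $p_*=p_0$. The next two theorems do not need **(H)**. They hold in each of the six classes, and are generic in the sense of Allman, Matias and Rhodes (2009).

3.1. **The number of regimes.**

***Theorem 2***: *Let $d\ge1$ and $p\ge2$. There exist an integer $K$ and a non-zero polynomial $R_p$ on $E_p$ such that, for every $\theta\in\mathcal A_p$ with $R_p(\theta)\ne0$:*

1. *no $\lambda_{\theta'}$ with $\theta'\in\mathcal A_{p'}$ and $p'<p$ has the same first $K$ moments as $\lambda_\theta$;*
2. *only finitely many $\theta'\in\mathcal A_p$ give these moments;*
3. *the Jacobian of the first $K$ moments has rank $N_p$ at $\theta$.*

3.2. **The transition matrix and the coefficients.** With one lag, the finite ambiguity reduces to the labels of the regimes.

***Theorem 3***: *Let $d=1$ and $p\ge2$. In Theorem 2, $K$ and $R_p$ can be chosen so that the following holds. If $\theta\in\mathcal A_p$, $R_p(\theta)\ne0$, and $\theta'\in\mathcal A_{p'}$ with $p'\le p$ gives the same first $K$ moments, then $p'=p$ and $\theta'$ is a relabelling of $\theta$.*

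No condition is put on the competitor $\theta'$. The proof continues the moments, as rational functions of $\theta$, to explosive slopes. The moment of order $k$ has a pole on

$$\det\big(\mathrm{Id}-P\,\mathrm{diag}(a_j^k)\big)=0,$$

which is the equation satisfied by the tail index in the heavy-tailed case (de Saporta, 2005). Letting $k\to\infty$, we recover from these poles the slopes and the principal minors of $P$. A limit of small slopes gives the rest.

***Corollary 2***: *Assume* **(H)** *and* **(A)**.

1. *If $p_0=1$, or if $p_0\ge2$ and $R_{p_0}(\theta^0)\ne0$, then $\hat p\to p_0$ in probability.*
2. *Let $d=1$, $p_0\ge2$ and $R_{p_0}(\theta^0)\neq0$. Suppose that $\Theta_{p_0}$ is invariant under relabelling and has $\theta^0$ in its interior. Then a maximizer $\hat\theta$ of $l_n$ on $\Theta_{p_0}$ satisfies, after relabelling,*
$$\sqrt n(\hat\theta-\theta^0)\xrightarrow{\ \mathcal L\ }\mathcal N(0,J^{-1}\Sigma J^{-1}).$$
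*Here $S=\nabla_\theta\ln f_\theta|_{\theta^0}$, the matrix $J=\mathbb E\,S(Y_0)S(Y_0)^T$ is invertible, and $\Sigma=\sum_{t\in\mathbb Z}\mathbb E\,S(Y_0)S(Y_t)^T$.*

The proofs also apply to $n$ independent stationary units, each observed once. In that case $\Sigma=J$.

## 4. Generalization to every parameter value?

None of the three restrictions in Theorem 3 can be removed.

- If $p=1$, the law depends only on $b/(1-a)$ and $s/(1-a^2)$.
- If all the slopes vanish, the law depends on $P$ only through $\pi$. An exceptional set is therefore needed.
- If $P$ is positive and the variances are free, $(Y_{2t})$ follows a model with the $p^2$ regimes $(X_{2t-1},X_{2t})$ and the same marginal law. A bound on $p'$ is therefore needed.

Stability also plays a role. One checks on equation (7) below that $(P^{-1},1/a_j,-b_j/a_j,-s_j/a_j^2)$ has the same formal moments as $\theta$, the row vector $(\Phi_j)$ being replaced by $(\Phi_j)P$.

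Our proof does not give $K$ or $R_p$ explicitly, and uniqueness for $d\ge2$ is left open. With one lag, however, we can describe exactly the models that look like a single regime.

***Proposition 1***: *Let $d=1$ and let $\theta\in\mathcal A_p$ have a positive transition matrix. Then $\lambda_\theta$ is Gaussian if and only if neither $b_j/(1-a_j)$ nor $s_j/(1-a_j^2)$ depends on $j$.*

**A two-regime example.** Olteanu and Rynkiewicz (2012, Table 1) simulate the regression functions $0.8y-1$ and $0.3y+1$. With $P_{11}=P_{22}=0.9$ and $n=2000$, their BIC-penalized criterion selects three regimes in 19 samples out of 20. Here $b_j/(1-a_j)$ takes the values $-5$ and $10/7$. By Proposition 1 and Corollary 1, the exact marginal likelihood with the same penalty is consistent in this example, for every positive transition matrix. This statement is asymptotic, and we make no claim about small samples.

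## Appendix

A.1. **Proof of Theorem 1.** For $\theta\in\Theta_p$, let $v(\theta)$ be the maximum of $V_\infty$ over all paths. The function $V_\infty$ is continuous in the path, and every finite word has positive probability. Hence $V_\infty$ is arbitrarily close to $v(\theta)$ with positive probability. Since $M_\infty$ is bounded and $V_\infty\ge\min_js_j$,

$$\ln f_\theta(y)\sim-\frac{y^2}{2v(\theta)}\quad(|y|\to\infty),\qquad|\partial_yf_\theta(y)|\le C(1+|y|)f_\theta(y).\tag{4}$$

Put $v^0=v(\theta^0)$, $\delta=1/(40v^0)$ and $h_\theta=f_\theta/f^0-1$. Let $B_\delta$ be the Banach space of complex $C^1$ functions on $\mathbb R$ with

$$\|h\|_\delta=\sup_ye^{-\delta y^2}\big(|h(y)|+|h'(y)|\big)<\infty.$$

***Lemma 1***

*If $\theta^1\in\Theta_p$ and $f_{\theta^1}=f^0$, then $\theta\mapsto h_\theta$ extends to a holomorphic map from a complex neighborhood of $\theta^1$ into $B_\delta$.*

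***Proof of Lemma 1***

By (4), $v(\theta^1)=v^0$. At $\theta^1$, all the pairs $(M_r,V_r)$ thus lie in a rectangle $[-C,C]\times[\min_js^1_j,v^0]$. On a thin convex complex neighborhood $\mathcal R$ of this rectangle, (4) gives

$$|\varphi(y;m,v)|/f^0(y)\le Ce^{\delta y^2/2}.$$

One derivative in $y$, and derivatives in $(m,v)$, only add polynomial factors. So $(m,v)\mapsto\varphi(\cdot\,;m,v)/f^0$ is holomorphic and Lipschitz from $\mathcal R$ into $B_\delta$.

Take a complex neighborhood of $\theta^1$ on which $|\psi_l|\le C\rho^l$ with $\rho<1$. Shrink it so that all the $(M_r,V_r)$ stay in $\mathcal R$, and so that $\rho\max_i\sum_j|P_{ij}|\le\rho'<1$. The vector $\pi$ is rational in $P$ and still satisfies $\pi P=\pi$ there. Define

$$f_\theta^{(r)}=\sum_{x_{-r},\dots,x_0}\pi_{x_{-r}}P_{x_{-r}x_{1-r}}\cdots P_{x_{-1}x_0}\ \varphi(\cdot\,;M_r,V_r).$$

Since $\pi P=\pi$, both $f^{(r)}_\theta$ and $f_\theta^{(r+1)}$ can be written as sums over words of length $r+2$ with the same weights. The Lipschitz bound then gives $\|(f_\theta^{(r+1)}-f_\theta^{(r)})/f^0\|_\delta\le C\rho'^{\,r}$. The holomorphic maps $f_\theta^{(r)}/f^0$ therefore converge uniformly. For real $\theta$, their limit is $f_\theta/f^0$. ■

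***Lemma 2***

*Let $h$ be a holomorphic map from a neighborhood of $\theta^1\in\mathbb C^N$ into a Banach space $B$. Let $(L_k)_{k\ge0}$ be continuous linear forms separating the points of $B$. Then there exist $k_0$ and $C$ such that $\|h(\theta)\|\le C\sum_{k\le k_0}|L_kh(\theta)|$ near $\theta^1$.*

***Proof of Lemma 2***

The ring of holomorphic germs at $\theta^1$ is local and Noetherian. Let $\mathfrak m$ be its maximal ideal. The ideal $\mathfrak J$ generated by all the $L_kh$ is generated by those with $k\le k_0$, for some $k_0$. Put $g=\sum_{k\le k_0}|L_kh|$.

Let $L\in B^*$ and $r\ge1$. The Taylor coefficients of $h$ of order less than $r$ span a finite-dimensional space, on which $L$ is a linear combination of the $L_k$. Hence $Lh\in\mathfrak J+\mathfrak m^r$. By Krull's intersection theorem, $\bigcap_r(\mathfrak J+\mathfrak m^r)=\mathfrak J$. Thus $|Lh|\le C_Lg$ on a neighborhood of $\theta^1$ depending on $L$.

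If the lemma were false, there would be $\theta_n\to\theta^1$ with $\|h(\theta_n)\|>n^2g(\theta_n)$. The vectors $nh(\theta_n)/\|h(\theta_n)\|$ would be unbounded and tend weakly to zero. This contradicts the Banach–Steinhaus theorem. ■

***Lemma 3***

*Let $\nu_n(h)=n^{-1/2}\sum_{t=1}^n(h(Y_t)-\mathbb Eh(Y_t))$. There exist random variables $\zeta_n=O_{\mathbb P}(1)$ such that $|\nu_n(h)|\le\zeta_n\|h\|_{2\delta}$ for all $h\in B_{2\delta}$.*

***Proof of Lemma 3***

The $d$-step kernel of $(X_t,\mathbf Y_t)$ has a positive continuous density, and

$$\mathbb E\big(|\mathbf Y_d|_\infty\mid X_0,\mathbf Y_0\big)\le\max_j|a_j|_1\,|\mathbf Y_0|_\infty+C.$$

By the drift criterion (Meyn and Tweedie, 1993, Chapter 15), the chain is geometrically ergodic. Its mixing coefficients $\beta_k$ thus decrease geometrically.

Let $F$ and $F_n$ be the true and empirical distribution functions, and let $\bar F(y)=\mathbb P(|Y_0|\ge|y|)\le Ce^{-y^2/(4v^0)}$. The covariance of $1_{\{Y_0\le y\}}$ and $1_{\{Y_k\le y\}}$ is bounded in modulus by $\min(\beta_k,\bar F(y))\le(\beta_k\bar F(y))^{1/2}$. Therefore $\sqrt n\,\mathbb E|F_n(y)-F(y)|\le C\bar F(y)^{1/4}$, and

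$$\zeta_n=\sqrt n\int e^{2\delta y^2}|F_n(y)-F(y)|\,dy$$

has bounded expectation. It remains to write $\nu_n(h)=-\sqrt n\int h'(F_n-F)$. ■

We now prove the theorem. If the compact set $\Theta^0=\{\theta\in\Theta_p:f_\theta=f^0\}$ is empty, (3) suffices. Otherwise, consider the forms $L_kh=\int y^khf^0$. They separate the points of $B_\delta$, because $hf^0$ has an entire Fourier transform. They are also bounded on $L^2(f^0)$. By Lemmas 1 and 2 and compactness, there are $c>0$ and an open neighborhood $W$ of $\Theta^0$ in $\Theta_p$ on which

$$\|h_\theta\|_{L^2(f^0)}\ge c\,\|h_\theta\|_\delta.\tag{5}$$

Write $\eta=\|h_\theta\|_\delta$, and shrink $W$ so that $\eta\,\mathbb Ee^{3\delta Y_0^2}\le c^2/2$ on $W$. We have $\mathbb Eh_\theta(Y_0)=0$, $\|h_\theta^2\|_{2\delta}\le\eta^2$ and $\ln(1+u)\le u-u^2/2+u^3/3$. Hence, with probability tending to one, for all $\theta\in W$,

$$\begin{aligned}l_n(\theta)-l_n(\theta^0)&\le\sqrt n\,\zeta_n\eta-\frac12(nc^2-\sqrt n\,\zeta_n)\eta^2+\frac{\eta^3}3\sum_{t=1}^ne^{3\delta Y_t^2}\\&\le\sqrt n\,\zeta_n\eta-\frac{nc^2\eta^2}4\ \le\ \frac{\zeta_n^2}{c^2}.\end{aligned}\tag{6}$$

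By (3), the supremum of the left side over $\Theta_p\setminus W$ is eventually negative. ■

A.2. **Proof of Theorem 2.** Let $m_k=\mathbb EY_0^k/k!$ and $\Phi_j(w)=\mathbb E[e^{w^T\mathbf Y_0};X_0=j]$. Given $X_{-1}$, the regime $X_0$ is independent of $\mathbf Y_{-1}$. Therefore

$$\Phi_j(w)=e^{b_jw_1+s_jw_1^2/2}\sum_iP_{ij}\Phi_i(A_j^Tw).\tag{7}$$

Let $u_k$ be the $p$-tuple of homogeneous parts of degree $k$ of the $\Phi_j$. Then $u_0=\pi=\mathbf 1^T(\mathrm{Id}-P+\mathbf 1\mathbf 1^T)^{-1}$. For $k\ge1$, (7) expresses $(\mathrm{Id}-T_k)u_k$ linearly in $u_0,\dots,u_{k-1}$, with coefficients polynomial in $\theta$, where

$$(T_ku)_j(w)=\sum_iP_{ij}u_i(A_j^Tw).$$

On $\mathcal A_p$, $T_k^d$ is a strict contraction for the norm $\sum_j\max_{|w|_1\le1}|u_j(w)|$. Put

$$D_0=\det(\mathrm{Id}-P+\mathbf 1\mathbf 1^T),\qquad D_k=\det(\mathrm{Id}-T_k).$$

These polynomials in $(P,a)$ do not vanish on $\mathcal A_p$, and $D_0\cdots D_k\,m_k$ is a polynomial with rational coefficients. We regard $m_k$ as a rational function on the complexification $E$ of $E_p$, and write $\mathbf m=(m_0,\dots,m_K)$.

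For $\xi=(P,\alpha,b,s)\in E$, put $\xi_\epsilon=(P,\epsilon\alpha,b,s)$. Fix a probability vector $\pi^\circ$ with distinct positive entries, and define $\xi^\circ$ by

$$P^\circ=\mathbf 1\pi^\circ,\qquad\alpha_j^\circ=(1,p,\dots,p^{d-1})^T,\qquad b_j^\circ=j,\qquad s_j^\circ=0.$$

This point belongs to $E$ in each of the six classes.

***Lemma 4***

*Let $p\ge2$. For every large $K$, there is a neighborhood $U$ of $\xi^\circ$ in $E$ such that, for all small $\epsilon>0$, the map $\xi\mapsto\mathbf m(\xi_\epsilon)$ is an injective immersion on $U$.*

***Proof of Lemma 4***

Write, as formal series, $\Phi_j(z,0,\dots,0)=\pi_j\exp(\sum_{r\ge1}\gamma_{jr}z^r)$. By (7),

$$\sum_r\gamma_{jr}z^r=b_jz+\frac{s_jz^2}2+\ln\Big(\frac1{\pi_j}\sum_iP_{ij}\Phi_i(za_j)\Big).$$

The coefficients of the $\Phi_i$ are holomorphic near $(P^\circ,0,b^\circ,0)$. So at $\xi_\epsilon$, uniformly for $\xi$ near $\xi^\circ$,

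$$\gamma_{j1}=b_j+O(\epsilon),\qquad\gamma_{j2}=\frac{s_j}2+O(\epsilon),\qquad\gamma_{jr}=\epsilon^r\big(\kappa_{jr}(\xi)+O(\epsilon)\big)\quad(r\ge3).\tag{8}$$

Here $\kappa_{jr}$ is the coefficient of $z^r$ in $\ln\Psi_j(z)$, and $\Psi_j$ is the Laplace transform of $\alpha_j^T\mathbf Y_{-1}$ given $X_0=j$ in the model with zero slopes. When $s=0$,

$$\Psi_j(z)=\sum_{\mathbf i=(i_1,\dots,i_d)}q_{j\mathbf i}\,e^{y_{j\mathbf i}z},$$

with $y_{j\mathbf i}=\sum_l\alpha_{jl}b_{i_l}$ and $q_{j\mathbf i}=\mathbb P(X_{-1}=i_1,\dots,X_{-d}=i_d\mid X_0=j)$. At $\xi^\circ$, for each $j$, the $y_{j\mathbf i}$ are distinct and the $q_{j\mathbf i}$ are positive.

We claim that, for some $\bar r\ge3$, the map

$$\Gamma(\xi)=\big(\pi_j,b_j,s_j/2,\kappa_{j3},\dots,\kappa_{j\bar r}\big)_{j\le p}$$

is an immersion at $\xi^\circ$. The kernels of its differential decrease with $\bar r$, so it is enough to consider a tangent vector lying in all of them. Denote derivatives along it by dots. Then $\dot\pi=\dot b=\dot s=0$, and $\dot\Psi_j/\Psi_j$ is a polynomial $g_j$ with $g_j(0)=0$. Distinct exponentials are linearly independent over the polynomials, so

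$$\dot q_{j\mathbf i}+z\,q_{j\mathbf i}\,\dot y_{j\mathbf i}=g_j(z)\,q_{j\mathbf i}\qquad\text{for all }\mathbf i.$$

Taking $z=0$ gives $\dot q=0$, and hence $\dot P=0$. It follows that $\dot y_{j\mathbf i}=\sum_l\dot\alpha_{jl}\,i_l$ does not depend on $\mathbf i$. Since $p\ge2$, this forces $\dot\alpha_j=0$, and the claim is proved.

Let $G$ map $(\pi_j,\gamma_{j1},\dots,\gamma_{j\bar r})_{j\le p}$ to the coefficients of order at most $K$ of $\sum_j\pi_j\exp(\sum_{r\le\bar r}\gamma_{jr}z^r)$. At $(\pi_j^\circ,j,0,\dots,0)_j$, the partial derivatives of this series are non-zero multiples of the independent functions $z^re^{jz}$. For large $K$, $G$ is thus an immersion there, and has a local holomorphic left inverse $H$. By (8),

$$H(\mathbf m(\xi_\epsilon))=(\pi_j,\gamma_{j1},\dots,\gamma_{j\bar r})_j+O(\epsilon^{\bar r+1}).$$

Divide the coordinate $(j,r)$ by $\epsilon^r$ for each $r\ge3$. The resulting holomorphic maps converge to $\Gamma$ uniformly near $\xi^\circ$, and so do their derivatives. For small $\epsilon$, they are therefore injective immersions on a fixed ball $U$. Since they factor through $\mathbf m(\xi_\epsilon)$, the lemma follows. ■

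Apply Hilbert's basis theorem to the polynomials

$$\big(m_k(\theta)-m_k(\theta')\big)\prod_{l\le k}D_l(\theta)D_l(\theta')$$

on $E_p\times E_{p'}$, for each $p'\le p$. For large $K$, the equality $\mathbf m(\theta)=\mathbf m(\theta')$ on $\mathcal A_p\times\mathcal A_{p'}$ then implies the equality of all moments. We fix such a $K$, large enough for Lemma 4.

Call a parameter *generic* if its coordinates are algebraically independent over $\mathbb Q$. By Lemma 4, some Jacobian minor of $\mathbf m$ of size $N_p$ is a non-zero rational function with rational coefficients. So at a generic $\theta\in\mathcal A_p$ the Jacobian has full rank, and $\mathbb Q(\mathbf m(\theta))$ has transcendence degree $N_p$. If $\mathbf m(\theta')=\mathbf m(\theta)$ with $\theta'\in\mathcal A_{p'}$ and $p'\le p$, this field is contained in $\mathbb Q(\theta')$. Consequently,

$$p'=p,\quad\theta'\text{ is generic},\quad\text{and }\theta,\theta'\text{ are algebraic over }\mathbb Q(\mathbf m(\theta)).\tag{9}$$

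Let $\mathcal B$ be the set of $\theta\in\mathcal A_p$ that share the value of $\mathbf m$ with a parameter having fewer regimes, or with a point of $\mathcal A_p$ where the Jacobian is not of full rank. It contains no generic point. By the Tarski–Seidenberg theorem, it is a finite union of sets defined by equations and strict inequalities on non-zero polynomials over $\mathbb Q$. Each non-empty piece involves an equation, since generic points are dense. The product of these equations is a suitable $R_p$. Indeed, outside $\mathcal B$ the fibre of $\mathbf m$ in $\mathcal A_p$ is discrete and semialgebraic, hence finite. ■

A.3. **Proof of Theorem 3.** Now $d=1$. Add to $\mathcal B$ the parameters that share the value of $\mathbf m$ with a point of $\mathcal A_p$ other than their relabellings. This set is still semialgebraic over $\mathbb Q$. By the last argument, it suffices to prove the following statement:

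*If $\bar\theta\in\mathcal A_p$ is generic and $\bar\theta'\in\mathcal A_p$ has the same moments, then $\bar\theta'$ is a relabelling of $\bar\theta$.*

For $I\subset\{1,\dots,p\}$, let $P_I$ be the principal submatrix indexed by $I$. Put $a_I=\prod_{j\in I}a_j$ and $c_I=(-1)^{|I|}\det P_I$, with $a_\emptyset=c_\emptyset=1$. For $k\ge1$,

$$D_k=\det\big(\mathrm{Id}-P\,\mathrm{diag}(a_j^k)\big)=\sum_{I\in\mathcal I}c_Ia_I^k,\tag{10}$$

where $\mathcal I=\{I:c_I\not\equiv0\}$. This family contains all subsets in the Markovian case, and those with at most one element in the independent case.

***Lemma 5***

*For $k\ge1$, the polynomial $D_k$ is irreducible over $\mathbb C$, and divides no $D_l$ with $l\ne k$. Moreover, $m_k$ has a pole along $\{D_k=0\}$.*

***Proof of Lemma 5***

Suppose $D_k=Q_1Q_2$. We first show that one factor does not involve $P$. In the independent case this is clear, since $D_k=1-\sum_j\pi_ja_j^k$ has degree one in $\pi$.

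In the Markovian case, take the off-diagonal entries of $P$ as coordinates. The degree of $D_k$ in those of one row is at most one, so each row occurs in at most one factor. Suppose that row $i$ occurs in $Q_1$ and row $j$ in $Q_2$. Set all off-diagonal entries to zero except $P_{ij}$ and $P_{ji}$. Then $D_k$ becomes

$$\Big[(1-a_i^k)(1-a_j^k)+P_{ij}a_i^k(1-a_j^k)+P_{ji}a_j^k(1-a_i^k)\Big]\prod_{l\ne i,j}(1-a_l^k).$$

This polynomial involves both $P_{ij}$ and $P_{ji}$, but has no term in $P_{ij}P_{ji}$. That contradicts the factorization.

The factor that does not involve $P$ divides $1-a_1^k$ and $1-a_2^k$, which are the values of $D_k$ when every row of $P$ is concentrated on state 1, or on state 2. It is therefore constant. So $D_k$ is irreducible. Its degree in $a_1$ is $k$, and $D_0$ does not involve $a$, so it divides no other $D_l$.

To find the pole, take $P=\mathbf 1\pi^\circ$, $b_j=1$ and $s_j=0$. Summing (7) over $j$ gives

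$$D_l\,m_l=\sum_{r<l}\frac{m_r}{(l-r)!}\sum_j\pi^\circ_ja_j^r,\qquad D_l=1-\sum_j\pi_j^\circ a_j^l\qquad(l\ge1).$$

Let $a$ tend to a positive, non-constant vector at which $D_k=0$. By Jensen's inequality, $D_1,\dots,D_{k-1}$ have positive limits. By induction, so do $m_1,\dots,m_{k-1}$ and $D_km_k$. The polynomial $D_0\cdots D_k\,m_k$ thus does not vanish at this zero of $D_k$. ■

**The variety of equivalent pairs.** Let $Z\subset E\times E$ be the common zero set of the polynomials over $\overline{\mathbb Q}$ that vanish at $(\bar\theta,\bar\theta')$. It is an irreducible complex variety. By (9), it has dimension $N_p$ and both projections to $E$ are dominant. Primes will denote functions of the second component. Thus $m_k=m_k'$ for all $k$, as rational functions on $Z$.

We use two standard facts. First, the projection of a non-empty Zariski-open subset of $Z$ contains a non-empty Zariski-open subset of $E$. Second, there is a non-empty, smooth, Zariski-open set $Z^\circ\subset Z$ on which both projections are locally biholomorphic. We remove from $Z^\circ$ the zeros of $D_0$, $D_0'$ and of all the $a_I,a_I',c_I,c_I'$ with $I\in\mathcal I$.

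The order of a rational function along a hypersurface is preserved by a local biholomorphism. By Lemma 5, $D_k$ vanishes on an irreducible hypersurface of $Z^\circ$ exactly when $k$ is the least index for which $m_k$ has a pole along it. The zero is then simple. The same description applies to $D_k'$. Hence

$$D_k'/D_k\ \text{ is holomorphic and has no zero on }Z^\circ,\qquad k\ge1.\tag{11}$$

***Lemma 6***

*After a relabelling of $\bar\theta'$, we have $a'=a$ on $Z$, and $P'$ and $P$ have the same principal minors on $Z$.*

***Proof of Lemma 6***

The zeros of sums such as (10) accumulate where several terms have the largest modulus (see Sokal, 2004). We rescale near such a point.

Let $x\in Z^\circ$ satisfy $|a_j|=1$ for all $j$. The forms $da_j/a_j$ are linearly independent at $x$, and so are the forms $da_j'/a_j'$. We can therefore choose a holomorphic curve $x(t)$ in $Z^\circ$, with $x(0)=x$, such that the logarithmic derivatives $\ell_I$ of the $a_I(x(t))$ at $0$ are distinct, and likewise the $\ell'_I$.

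In the next formulas, $a,a',c,c'$ are evaluated at $x$. Let $\mu=\max_{I\in\mathcal I}|a_I'|$, and let $\mathcal M\subset\mathcal I$ be the set of maximizers. By compactness of the torus, there is a sequence $k\to\infty$ along which $a_j^k\to1$ and $(a_j'/|a_j'|)^k\to1$ for all $j$. Along it, for $r\in\{0,1\}$ and locally uniformly in $w\in\mathbb C$,

$$D_{k+r}(x(w/k))\to\sum_{I\in\mathcal I}c_Ia_I^re^{\ell_Iw},\qquad\mu^{-k}D'_{k+r}(x(w/k))\to\sum_{I\in\mathcal M}c_I'(a_I')^re^{\ell_I'w}.$$

Neither limit is identically zero. By (11) and Hurwitz's theorem, they have the same zeros with the same multiplicities. By Hadamard's factorization theorem, the second equals the first multiplied by some $C_re^{\omega_rw}$, with $C_r\neq0$.

Comparing the exponents gives $\mathcal M=\mathcal I$ and $\omega_0=\omega_1$, and provides a bijection $\tau$ of $\mathcal I$ with $\ell'_{\tau I}=\ell_I+\omega_0$. Comparing the coefficients for $r=0$ and $r=1$ then gives

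$$c'_{\tau I}=c'_{\tau\emptyset}\,c_I,\qquad a'_{\tau I}=a'_{\tau\emptyset}\,a_I,\qquad I\in\mathcal I.\tag{12}$$

The set $\{|a_1|=\dots=|a_p|=1\}$ is Zariski-dense in $E$, so the points $x$ just considered are Zariski-dense in $Z$. There are finitely many bijections, and $Z$ is irreducible. Thus (12) holds on all of $Z$ for a single $\tau$.

Evaluate (12) at $(\bar\theta,\bar\theta')$ with $I=\tau^{-1}\emptyset$. This gives $1=a'_{\tau\emptyset}a_I$. All the slopes have modulus less than one at this point, so $\tau\emptyset=\emptyset$. Hence $a'_{\tau I}=a_I$ and $c'_{\tau I}=c_I$ on $Z$.

Finally, by algebraic independence, $I$ is the disjoint union of $I_1$ and $I_2$ exactly when $a_I=a_{I_1}a_{I_2}$, and similarly for $a'$. So $\tau$ and its inverse preserve disjoint unions. It follows that $\tau$ is induced by a permutation of the regimes. ■

**End of the proof.** Relabel as in Lemma 6, and suppose that $\bar\theta'\ne\bar\theta$. The complement of the diagonal in $Z$ is then non-empty and Zariski-open, so its first projection is dense in $E$ for the usual topology. We may choose $(\theta_n,\theta_n')\in Z$ with

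$$\theta_n\ne\theta_n',\qquad\theta_n=(\xi_n)_{1/n},\qquad\xi_n\to\xi^\circ.$$

Write also $\theta_n'=(\xi_n')_{1/n}$. We show that $\xi_n'\to\xi^\circ$. Its slopes are those of $\xi_n$, so only $P'$, $b'$ and $s'$ have to be considered. We omit the index $n$.

For $P'$, we use the classical link between principal minors and diagonal similarity (see Loewy, 1986). The minors of orders one and two give $P'_{ii}\to\pi_i^\circ$ and $P'_{ij}P'_{ji}\to\pi_i^\circ\pi_j^\circ$. For distinct $1,i,j$, the numbers $P'_{1i}P'_{ij}P'_{j1}$ and $P'_{1j}P'_{ji}P'_{i1}$ have the same sum and product as their analogues for $P$, by the minors of order at most three. Both therefore tend to $\pi_1^\circ\pi_i^\circ\pi_j^\circ$.

Let $\Delta$ be diagonal, with $\Delta_1=1$ and $\Delta_j=P'_{1j}/\pi_j^\circ$ for $j>1$. The matrix $\tilde P=\Delta P'\Delta^{-1}$ has the same products along cycles as $P'$, and $\tilde P_{1j}=\pi_j^\circ$ for $j>1$. Hence $\tilde P\to P^\circ$. Since $\tilde P\Delta\mathbf 1=\Delta\mathbf 1$, every limit point of $\Delta\mathbf 1/|\Delta\mathbf 1|$ is fixed by $P^\circ$, and so is a multiple of $\mathbf 1$. Thus $\Delta\to\mathrm{Id}$ and $P'\to P^\circ$.

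The denominators $D_l$ and $D_l'$ now have non-zero limits. For each $k$, we therefore have $m_k(\theta_n)=m_k(\theta_n')$ for large $n$.

Suppose that $t=\max_j(|b_j'|+|s_j'|^{1/2})$ tends to infinity along a subsequence. We have $m_k(P',a,b'/t,s'/t^2)=t^{-k}m_k(\theta_n')$. A limit point $(\tilde b,\tilde s)\ne0$ of $(b'/t,s'/t^2)$ then satisfies

$$\sum_j\pi_j^\circ e^{\tilde b_jz+\tilde s_jz^2/2}=1.$$

This is impossible, since the weights are positive and the exponentials of distinct polynomials without constant term are linearly independent. So $(b',s')$ is bounded. Each of its limit points satisfies

$$\sum_j\pi_j^\circ e^{\tilde b_jz+\tilde s_jz^2/2}=\sum_j\pi_j^\circ e^{jz}.$$

As the weights are distinct, $\tilde b_j=j$ and $\tilde s_j=0$ for all $j$.

For large $n$, $\xi_n$ and $\xi_n'$ are thus two distinct points of $U$ with $\mathbf m((\xi_n)_{1/n})=\mathbf m((\xi'_n)_{1/n})$. This contradicts Lemma 4. ■

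***Proof of Corollary 2***

The first assertion follows from Corollary 1 and Theorem 2. For the second, (3) and Theorem 3 show that $\hat\theta\to\theta^0$ after relabelling. By Lemma 1,

$$h_\theta=(\theta-\theta^0)^TS+O(|\theta-\theta^0|^2)\quad\text{in }B_\delta.$$

Since $L_kS=k!\,\nabla m_k(\theta^0)$, the third assertion of Theorem 2 shows that the components of $S$ are linearly independent. So $J$ is invertible, and $|\theta-\theta^0|\le C\|h_\theta\|_\delta$ near $\theta^0$. Inequality (6) then gives $\hat\theta-\theta^0=O_{\mathbb P}(n^{-1/2})$.

Let $\theta=\theta^0+u/\sqrt n$ with $u$ bounded. Uniformly in $u$, we have $\sum_t|h_\theta(Y_t)|^3=O_{\mathbb P}(n^{-1/2})$. Expanding the logarithm and using Lemma 3, we obtain

$$l_n(\theta)-l_n(\theta^0)=u^T\nu_n(S)-\tfrac12u^TJu+o_{\mathbb P}(1),$$

again uniformly. Hence $\sqrt n(\hat\theta-\theta^0)=J^{-1}\nu_n(S)+o_{\mathbb P}(1)$. The sequence $S(Y_t)$ is stationary, centered and geometrically mixing, with a finite third moment. It therefore satisfies the central limit theorem (Ibragimov, 1962). ■

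***Proof of Proposition 1***

If the two ratios equal $\mu$ and $v$ for all $j$, then the series (2) telescope to $M_\infty=\mu$ and $V_\infty=v$.

Conversely, suppose that $\lambda_\theta=\mathcal N(\mu,v)$. For real $z$, the numbers $\phi_j(z)=\Phi_j(z)e^{-\mu z-vz^2/2}$ form a probability vector. By (7),

$$\phi_j(z)=e^{g_j(z)}\sum_iP_{ij}\phi_i(a_jz),\qquad g_j(z)=\big(b_j-\mu(1-a_j)\big)z+\big(s_j-v(1-a_j^2)\big)\frac{z^2}2.$$

The sum is at least $\min_iP_{ij}>0$, so $g_j$ is bounded above. Hence either $g_j\equiv0$, or $g_j(z)\to-\infty$ as $|z|\to\infty$.

Let $\bar\phi$ be a limit point, as $T\to\infty$, of the probability vectors

$$\frac1{2\ln T}\int_{1\le|z|\le T}\phi(z)\,\frac{dz}{|z|}.$$

These averages are asymptotically invariant under $z\mapsto az$ for $a\ne0$. Therefore:

- $\bar\phi_j=0$ if $g_j\not\equiv0$;
- $\bar\phi_j=\pi_j$ if $g_j\equiv0$ and $a_j=0$;
- $\bar\phi_j=(\bar\phi P)_j$ on the set $I$ of the remaining indices.

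Suppose that some $g_j$ is not identically zero. Then $I$ is a proper subset, and $P_I$ has spectral radius less than one. The vector $e=\pi-\bar\phi$ is non-negative outside $I$, where it has a positive coordinate. Moreover,

$$e_I=e_{I^c}P_{I^c,I}(\mathrm{Id}-P_I)^{-1}\ge0.$$

This contradicts $\sum_je_j=0$. So every $g_j$ vanishes, which is the stated condition. ■
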